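\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\mOne}{\mathbf{1}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\ws}{w_{\star}}
\newcommand{\bmin}{\underline{b}}
\newcommand{\norm}[1]{\|#1\|}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Complete Synchronization of Harmonic Oscillators via Quantized Sampled Velocities:\\ Sharp Conditions and the $1/t$ Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies harmonic oscillators coupled through finite-level quantizations of their periodically sampled velocities. For a fixed zooming parameter, Wang, Feng, Lou and Chen proved convergence to a neighborhood of the weighted mean orbit. We obtain convergence to the orbit itself, for any monotone quantizer with nonzero thresholds and any digraph with a spanning tree, using a decreasing gain and one stored sample. The conditions are that the ratio of the sampling period to the oscillation period is irrational, and that the mean velocity crosses some threshold and is tangent to none. They are necessary up to a null set of initial states. For badly approximable ratios and a suitable gain the error is $O(1/t)$. This order is optimal: no protocol based on these data, with any preassigned zooming sequence, approaches the mean orbit at rate $o(1/t)$ on a set of positive measure. For odd quantizers, one preassigned zooming sequence gives the error $O(\ln^2t/t)$ for every initial state and every such digraph, provided that the sampling period is not a multiple of half the oscillation period.
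\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of harmonic oscillators are among the simplest systems in which agents must agree on a motion rather than on a point. Their synchronization under linear velocity coupling was established in \cite{ren}, and under instantaneous interactions in \cite{zhou}. Nonlinear Lipschitz couplings of relative velocities were treated in \cite{tuna} by averaging in a rotating frame, which gave practical synchronization at high frequencies.

In a digital implementation the coupling data are sampled and quantized. With static quantizers, the usual conclusion is convergence to a neighborhood of agreement \cite{ceragioli,depersis}. Two remedies are well developed. The first combines zooming \cite{brockett} with the encoding of prediction errors \cite{li}. In this way Qiu, Xie and Hong \cite{qiu} synchronize discrete-time harmonic oscillators exponentially, with at most two bits per sample, on digraphs with a spanning tree. Their encoders read the unquantized outputs, and their design uses a bound on the initial states and information about the Laplacian. The second remedy combines decreasing gains with noise added before the quantizer \cite{kar,ke}. For controllable linear agents on undirected graphs, An \emph{et al.} \cite{an} obtain a mean-square error $O(1/t)$, that is, a root-mean-square error $O(t^{-1/2})$, from one-bit messages with Gaussian noise. Each of their agents knows its own state exactly.

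Wang, Feng, Lou and Chen \cite{wang} consider a more restrictive setting, in which even an oscillator's own velocity enters the coupling only through its quantized samples. Their Theorem~1 assumes a fixed zooming parameter, a strongly connected graph, a quantizer with sufficiently many levels, a spectral condition on the sampling period and a bounded set of initial states. It gives convergence to a neighborhood of the mean orbit, with radius proportional to the quantization error. Their Theorem~2 asserts exponential synchronization under a zooming parameter that decreases to zero. (We refer to the arXiv version throughout.)

This note determines when complete synchronization is possible in that setting, and how fast it can be. Let $\omega$ be the frequency and $\tau$ the sampling period, which is fixed and need not be small. The graph contains a spanning tree, and the quantizer is monotone with finitely many nonzero thresholds.
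\begin{enumerate}
\item With a fixed zooming parameter, a decreasing gain gives complete synchronization if $\omega\tau/2\pi$ is irrational and the mean velocity crosses some threshold and is tangent to none (Theorem~\ref{thm1}). Two levels suffice, and the initial disagreement is arbitrary. With suitable gains the error is $O(t^{-d})$ for every $d<1$ and almost every $\tau$, and $O(1/t)$ if $\omega\tau/2\pi$ is badly approximable.
\item If the quantizer is odd and $\sin\omega\tau\ne0$, one zooming sequence gives the error $O(\ln^2t/t)$ for all such graphs and all initial states (Theorem~\ref{thm2}).
\item For any preassigned zooming sequence and any protocol, even a centralized one with unlimited memory, the distance to the mean orbit is $o(1/t)$ only on a null set. Moreover, the conditions for convergence in item 1 are necessary up to a null set (Theorem~\ref{thm3}).
\end{enumerate}
The last result also shows that the schedule constructed for \cite[Theorem~2]{wang} does not have the asserted exponential rate; see Remark~\ref{rem:source}.

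Several ingredients are borrowed. The rotating frame and averaging are as in \cite{tuna}. Comparing quantized signals with a decreasing gain is the signal-comparison protocol for integrators described in \cite[Sec.~3.1]{ke}, where added noise is essential. Theorem~\ref{thm1} needs no noise, while the zooming sequence of Theorem~\ref{thm2} is a multiplicative form of dither. Threshold crossings were used for state observation in \cite{sur}, and volume counting is standard in data-rate theory \cite{nair}. The order $1/t$ has an analogue in reconstruction from quantized frame coefficients \cite{goyal}.

\subsubsection*{Notations}
Let $\mi=\sqrt{-1}$ and let $\mOne$ be the vector of ones. The symbol $\norm{\cdot}$ is the maximum norm, and $*$ is the conjugate transpose. We identify $\sC$ with $\sR^2$, with inner product $\langle z,z'\rangle=\Re(z^*z')$. Scalar functions act on vectors componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

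\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}

Let $\gG$ be a digraph on $n\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. A \emph{root} is a node whose information reaches every node along directed paths. Thus $\gG$ has a spanning tree exactly when it has a root.

\begin{lem}[\cite{renbeard,berman}]\label{lem:graph}
Suppose that $\gG$ has a spanning tree, and list the roots first. Then
\[
L=\begin{bmatrix}L_1&0\\L_{21}&L_2\end{bmatrix},
\]
where $L_1$ is the Laplacian of the strongly connected graph on the roots. There is a unique $\xi$ with $\xi^\top L=0$ and $\xi^\top\mOne=1$. It is positive on the roots and zero elsewhere. The block $L_2$, if present, is a nonsingular M-matrix, so $\Pi L_2+L_2^\top\Pi$ is positive definite for some positive diagonal $\Pi$.
\end{lem}

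The \emph{denominators} of an irrational number are the denominators $1=N_1<N_2<\cdots$ of its continued fraction convergents. We say that the number has \emph{type} $d\in(0,1]$ if $N_{j+1}\le CN_j^{1/d}$ for all $j$. The numbers of type $1$ are the badly approximable ones, and they include all quadratic irrationals. Almost every number has type $d$ for every $d<1$ \cite{khinchin}.

\begin{lem}[Denjoy--Koksma inequality \cite{herman}]\label{lem:dk}
Let $N$ be a denominator of the irrational number $\theta/2\pi$. If $f$ is real and $2\pi$-periodic, with total variation $\operatorname{Var}f$ over a period, then for every $\phi$,
\[
\Big|\frac1N\sum_{j=0}^{N-1}f(\phi+j\theta)-\frac1{2\pi}\int_0^{2\pi}f\Big|\le\frac{\operatorname{Var}f}{N}.
\]
\end{lem}

\begin{lem}[Bernstein's inequality \cite{blm}]\label{lem:bern}
Let $X_j$ be finitely many independent centered real random variables with $|X_j|\le h$ and total variance at most $V$. For $x>0$, the probability that $|\sum_jX_j|>\sqrt{2Vx}+hx$ is at most $2e^{-x}$.
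\end{lem}

For complex quantities, we apply these two lemmas to the real and imaginary parts.

\subsection{Quantizer}

A quantizer is a nonconstant nondecreasing function $q:\sR\to\sR$ that takes a finite number $P$ of values and is continuous at $0$. Its discontinuities $b_1,\dots,b_m\ne0$ are called \emph{thresholds}. The jump at $b_l$ is $h_l>0$, and $\bmin=\min_l|b_l|$. Examples are rounding with saturation, and a single comparator with a nonzero threshold. Saturation is allowed at all times.

Given zooming parameters $\mu_k>0$ common to all oscillators, write $q_k(v)=q(v/\mu_k)$. When the zooming parameter is fixed, we absorb it into $q$ and take $\mu_k=1$.

\subsection{Model description}

The oscillators obey
\begin{equation}\label{eq:sys}
\dot r_i=v_i,\qquad \dot v_i=-\omega^2r_i+u_i,\qquad i=1,\dots,n,
\end{equation}
with $\omega>0$. Put $t_k=k\tau$ and $\theta=\omega\tau$. The protocol is
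\begin{equation}\label{eq:prot}
\begin{aligned}
\chi_i(k)&=-\kappa_k\sum_ja_{ij}\big(q_k(v_i(t_k))-q_k(v_j(t_k))\big),\\
u_i(t)&=\alpha\chi_i(k)+\beta\chi_i(k-1),\quad t\in[t_k,t_{k+1}),
\end{aligned}
\end{equation}
with $\chi_i(-1)=0$. We consider two designs.
\begin{enumerate}[label=(\Alph*)]
\item $\alpha=1$ and $\beta=0$. This is the protocol of \cite{wang} multiplied by a gain. We assume either that $\gG$ is strongly connected and $0<\theta<2\pi/n$, or that $\gG$ is undirected and connected and $\sin\theta>0$.
\item We assume only that $\gG$ has a spanning tree and $\sin\theta\ne0$, and set
\[
\alpha=\frac\omega2\Big(\cot\frac\theta2+\cot\theta\Big),\qquad\beta=-\frac{\omega}{2\sin\theta}.
\]
The stored value cancels the phase lag of the hold.
\end{enumerate}
The gains $\kappa_k$ are positive and satisfy, for some $\Gamma\ge1$,
\begin{equation}\label{eq:gain}
0\le\kappa_{k+1}^{-1}-\kappa_k^{-1}\le1/\Gamma\quad\text{for all large }k.
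\end{equation}
In particular $\sum_k\kappa_k=\infty$. One example is $\kappa_k=\Gamma/(k+1)$. Constant gains, and the gains
\begin{equation}\label{eq:univ}
\kappa_k=\frac{\ln(k+3)}{k+3},
\end{equation}
satisfy \eqref{eq:gain} for every $\Gamma$.

As in \cite{wang}, the \emph{mean orbit} $(\gamma(t),\nu(t))$ is the free oscillation starting from $(\xi^\top r(0),\xi^\top v(0))$. Its amplitude $\rho=(\omega^2\gamma^2+\nu^2)^{1/2}$ is constant. The synchronization error is
\[
\delta(t)=\max_i\sqrt{\omega^2(r_i(t)-\gamma(t))^2+(v_i(t)-\nu(t))^2}.
\]
\emph{Complete synchronization} means $\delta(t)\to0$. For every protocol with $\xi^\top u=0$, including \eqref{eq:prot}, $\delta$ is comparable to the largest distance between the states of two oscillators.

\section{Main Results}

Let $w_i(t)=e^{-\mi\omega t}(v_i(t)+\mi\omega r_i(t))$ and $\ws=\xi^\top w(0)$. Then
\begin{equation}\label{eq:w}
\dot w=e^{-\mi\omega t}u,\quad\delta(t)=\norm{w(t)-\ws\mOne},\quad\rho=|\ws|.
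\end{equation}
For $z\in\sC$ write $[z]_j=\Re(e^{\mi j\theta}z)$, so that $v_i(t_j)=[w_i(t_j)]_j$ and $\nu(t_j)=[\ws]_j$. Define
\[
\zeta_0=\frac{2\sin(\theta/2)}{\omega}e^{-\mi\theta/2},\qquad\zeta=\zeta_0(\alpha+\beta e^{-\mi\theta}),
\]
and $y(k)=w(t_k)+\zeta_0\beta e^{-\mi k\theta}\chi(k-1)$. Integrating \eqref{eq:w} gives $w(t_{k+1})=w(t_k)+\zeta_0e^{-\mi k\theta}u(t_k)$, and hence
\begin{equation}\label{eq:y}
y(k+1)=y(k)-\zeta\kappa_ke^{-\mi k\theta}Lq_k(v(t_k)).
\end{equation}
Here $\zeta=\zeta_0$ in design (A) and $\zeta=1$ in design (B). Moreover $\xi^\top y(k)=\ws$, and for $k\ge1$,
\begin{equation}\label{eq:wy}
\norm{w(t)-y(k)}\le C(\kappa_{k-1}+\kappa_k),\quad t\in[t_k,t_{k+1}].
\end{equation}

We will compare \eqref{eq:y} with an averaged system $\dot y=-\zeta L\Phi(y)$. Call $\Phi:\sC\to\sC$ \emph{admissible} at $\ws$ if
\begin{itemize}
\item $\Phi$ is bounded, uniformly continuous, and the gradient of a convex function $G$;
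\item near $\ws$, $\Phi$ is Lipschitz and $G$ is strongly convex.
\end{itemize}
The constants in the next two lemmas depend on $L$, $\omega$, $\tau$, $q$ and the bounds implicit in this definition. They do not otherwise depend on the initial state, and they do not depend on the gains.

\begin{lem}\label{lem:lyap}
Assume (A) or (B), and let $\Phi$ be admissible at $\ws$. Put $B(z)=G(z)-G(\ws)-\langle\Phi(\ws),z-\ws\rangle$. There are $p_1,\dots,p_n>0$ with the following property. For every $y\in\sC^n$ with $\xi^\top y=\ws$, writing $E=\norm{y-\ws\mOne}$ and $g_i=\Phi(y_i)-\Phi(\ws)$, we have
\begin{align}
W(y):=\sum_ip_iB(y_i)&\asymp\min\{E,E^2\},\label{eq:W}\\
\sum_ip_i\langle g_i,\zeta(Lg)_i\rangle&\ge c\min\{E,1\}^2.\label{eq:diss}
\end{align}
\end{lem}

\begin{IEEEproof}
Let $x=|z-\ws|$. Near $\ws$ we have $B(z)\asymp x^2$. The ratio $B(z)/x$ is bounded, and by convexity it is nondecreasing along rays from $\ws$. Hence $B(z)\asymp\min\{x,x^2\}$, which gives \eqref{eq:W} for any positive weights. Convexity also gives
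\begin{equation}\label{eq:conv}
B(z)\le\langle\Phi(z)-\Phi(\ws),z-\ws\rangle .
\end{equation}
Together with admissibility, this yields $|\Phi(z)-\Phi(\ws)|\asymp\min\{x,1\}$.

Let $g'$ and $g''$ be the parts of $g$ on the roots and on the other nodes. Let $\Xi$ be the diagonal matrix of the positive $\xi_i$, and put $\operatorname{osc}g'=\max_{i,j}|g'_i-g'_j|$. We claim that
\begin{equation}\label{eq:sector}
\Re\big(\zeta\,(g')^{*}\Xi L_1g'\big)\ge c(\operatorname{osc}g')^2.
\end{equation}
This is trivial if there is one root. In the undirected case of (A), it follows from $\Re\zeta=\sin\theta/\omega>0$. In the remaining cases $|\arg\zeta|<\pi/n$. The weights $\xi_ia_{ij}$ are balanced at each root, so $\Xi L_1$ is a positive combination of Laplacians of simple directed cycles that cover all edges between roots. The Laplacian of a cycle of length $n'\le n$ is normal. Its nonzero eigenvalues $1-e^{2\pi\mi j/n'}$ have arguments of modulus at most $\pi/2-\pi/n$. Each cycle therefore contributes at least a positive multiple of the squared oscillation of $g'$ on that cycle. Connectivity gives \eqref{eq:sector}.

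Let $E'$ be the maximum of $|y_i-\ws|$ over the roots. By \eqref{eq:conv} and $\sum_i\xi_i(y_i-\ws)=0$,
\[
c\min\{E',E'^2\}\le\sum_i\xi_i\langle g_i-g_1,y_i-\ws\rangle\le E'\operatorname{osc}g'.
\]
Thus $\operatorname{osc}g'\ge c\min\{E',1\}\ge c\norm{g'}$. Take $p_i=\xi_i$ on the roots, and take the diagonal entries of $\sigma\Pi$ elsewhere. The left side of \eqref{eq:diss} is then at least
\[
c\norm{g'}^2+\sigma\big(c\norm{g''}^2-C\norm{g'}\norm{g''}\big).
\]
For a small fixed $\sigma>0$ this is at least a positive multiple of $\norm g^2$, which proves \eqref{eq:diss}.
\end{IEEEproof}

For a block of indices $J=\{k,\dots,k+N-1\}$, define
\begin{align*}
H_J(z,\eta)&=\frac1N\sum_{j\in J}\big(q_j([z]_j+\eta)-q_j([z]_j-\eta)\big),\\
R_J(z)&=\frac1N\sum_{j\in J}e^{-\mi j\theta}\big(q_j([z]_j)-q_j([\ws]_j)\big)\\
&\qquad-\big(\Phi(z)-\Phi(\ws)\big).
\end{align*}
The first quantity measures how often a sample falls near a threshold. The second is the averaging error. Fix $K,\delta_0>0$. We call $J$ \emph{$(\varepsilon,\lambda)$-good} if, for all $\eta>0$,
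\begin{equation}\label{eq:good1}
H_J(z,\eta)\le K\sqrt\eta+\lambda,\quad|R_J(z)|\le\varepsilon+\lambda
\end{equation}
whenever $|z|\le k$, and
\begin{equation}\label{eq:good2}
H_J(z,\eta)\le K\eta+\lambda,\quad|R_J(z)|\le\varepsilon|z-\ws|+\lambda
\end{equation}
whenever $|z-\ws|\le\delta_0$.

\begin{lem}\label{lem:block}
Assume (A) or (B), let $\Phi$ be admissible at $\ws$, and fix $K$ and $\delta_0$. There are $\varepsilon\in(0,1/2]$, $\Gamma_0$ and $C_0$ such that the following holds. Let $d\in[0,1]$, let \eqref{eq:gain} hold with $\Gamma\ge d\,\Gamma_0$, and let $\lambda_k/\kappa_k^d$ be eventually nondecreasing. Suppose that, for all large $k$, we have $\kappa_k\le\lambda_k\le\varepsilon$ and there is an $(\varepsilon,\lambda_k)$-good block that starts at $k$ and has length $N\le\varepsilon/\kappa_k$. Then
\[
\limsup_{t\to\infty}\delta(t)/\lambda_{\lfloor t/\tau\rfloor}\le C_0 .
\]
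\end{lem}

\begin{IEEEproof}
Decrease $\delta_0$ so that $\Phi$ is Lipschitz on $|z-\ws|\le\delta_0$. The constants below do not depend on $\varepsilon$. Starting from a large index, partition time into consecutive good blocks.

\textit{Step 1. Motion over one block.} For a block $J=\{k,\dots,k+N-1\}$ put
\[
s=N\kappa_k\le\varepsilon,\qquad S=\kappa_k\sum_{j\in J}\norm{Lq_j(v(t_j))}.
\]
Let $E$, $g$ and $W$ be evaluated at $y(k)$, and let $W^+=W(y(k+N))$. The sum of $s$ over all blocks diverges. By \eqref{eq:gain}, $\kappa_{k-1}\le2\kappa_k$, and $0\le\kappa_k-\kappa_j\le s\kappa_k$ for $j\in J$.

By \eqref{eq:y}, $\norm{y(j)-y(k)}\le CS$ for $k\le j\le k+N$. With \eqref{eq:wy}, this gives
\[
|v_i(t_j)-[y_i(k)]_j|\le\eta:=C(S+\kappa_k),\qquad j\in J.
\]
Since $L\mOne=0$, we may subtract $q_j([\ws]_j)\mOne$ from $q_j(v(t_j))$, both in $S$ and in \eqref{eq:y}. Boundedness and monotonicity of $q$ then give
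\begin{equation}\label{eq:S}
S\le Cs\min\{1,H_J(\ws,E+\eta)\}.
\end{equation}
Now sum \eqref{eq:y} over $J$. Replace $\kappa_j$ by $\kappa_k$, at a cost of at most $CsS$, and then replace $v_i(t_j)$ by $[y_i(k)]_j$. The result is
\begin{equation}\label{eq:step}
\begin{gathered}
y(k+N)-y(k)=-s\zeta Lg+sf,\\
\norm f\le CS+C\max_i\big(H_J(y_i(k),\eta)+|R_J(y_i(k))|\big).
\end{gathered}
\end{equation}

\textit{Step 2. Global attraction.} Eventually each increment in \eqref{eq:y} is at most $C\varepsilon$. Hence, if $\varepsilon$ is small, $\norm{y(k)}\le k$ for all large $k$. By \eqref{eq:S}, $S$ and $\eta$ are at most $C\varepsilon$, so \eqref{eq:good1} gives $\norm f\le C\sqrt\varepsilon$. Let $\varpi$ be the modulus of continuity of $\Phi$. From \eqref{eq:diss} and \eqref{eq:step},
\[
W^+-W\le-s\big(c\min\{E,1\}^2-C\sqrt\varepsilon-C\varpi(C\varepsilon)\big).
\]
Given $\delta_1\in(0,1)$, take $\varepsilon\le\delta_1$ so small that the right side is at most $-cs\delta_1^2/2$ whenever $E\ge\delta_1$. Since $W\ge0$ and $\sum s=\infty$, some block has $E<\delta_1$. Every such block has $W^+\le C\delta_1$, and $W$ decreases on all other blocks. Thus eventually $W\le C\delta_1$. By \eqref{eq:W}, we can fix $\delta_1$ so small that $\norm{y(j)-\ws\mOne}\le\delta_0$ for all large $j$.

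\textit{Step 3. Local contraction.} Now \eqref{eq:good2} applies, and \eqref{eq:S} reads $S\le Cs(E+S+\lambda_k)$. For small $\varepsilon$ it follows that
\begin{equation}\label{eq:S2}
S\le Cs(E+\lambda_k).
\end{equation}
Inserting this and \eqref{eq:good2} into \eqref{eq:step} gives $\norm f\le C(\varepsilon E+\lambda_k)$. Since $\Phi$ is Lipschitz in the region considered,
\[
W^+-W\le-csE^2+CsE(\varepsilon E+\lambda_k)+Cs^2(E+\lambda_k)^2.
\]
Decrease $\varepsilon$ once more, and use Young's inequality and \eqref{eq:W}. For some $c_1>0$ we obtain
\[
W^+\le e^{-2c_1s}W+Cs\lambda_k^2 .
\]
Put $\Gamma_0=2/c_1$. By \eqref{eq:gain} and the hypothesis on $\lambda_k$,
\[
(\lambda_k/\lambda_{k+N})^2\le(1+s/\Gamma)^{2d}\le e^{c_1s}.
\]
Hence $Z=W/\lambda_k^2$ and $Z^+=W^+/\lambda_{k+N}^2$ satisfy $Z^+\le e^{-c_1s}Z+Cs$. As $\sum s=\infty$, we get $\limsup Z\le C$, so eventually $E\le C\lambda_k$. For $j\in J$ and $t\in[t_j,t_{j+1})$, inequalities \eqref{eq:wy} and \eqref{eq:S2} give
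\[
\delta(t)\le E+C(S+\kappa_k)\le C\lambda_k .
\]
Since $\lambda_k\le2\lambda_j$, the lemma follows.
\end{IEEEproof}

\subsection{Coupling with a fixed zooming parameter}

Call the amplitude $\rho$ \emph{regular} if $\rho>\bmin$ and $\rho\ne|b_l|$ for all $l$. Equivalently, $\nu(t)$ crosses some threshold and is tangent to none.

\begin{thm}\label{thm1}
Consider \eqref{eq:sys} under \eqref{eq:prot} and \eqref{eq:gain}, with design (A) or (B) and a fixed zooming parameter. Let $\omega\tau/2\pi$ be irrational, and take any initial state whose amplitude $\rho$ is regular.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa_k\to0$, then $\delta(t)\to0$.
\item Let $\omega\tau/2\pi$ have type $d$. There are $\Gamma_0,\kappa_\star,C>0$ such that, if $\Gamma\ge\Gamma_0$ and $\lim_k\kappa_k<\kappa_\star$, then
\[
\limsup_{t\to\infty}\delta(t)/\kappa_{\lfloor t/\tau\rfloor}^{\,d}\le C.
\]
The same constants serve for all initial states with $\rho$ in a given compact set of regular amplitudes.
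\end{enumerate}
In particular, in case (ii), the gains $\kappa_k=\Gamma/(k+1)$ with $\Gamma\ge\Gamma_0$ give $\delta(t)=O(t^{-d})$. This is $O(1/t)$ when $\omega\tau/2\pi$ is badly approximable.
\end{thm}

\begin{IEEEproof}
\textit{Step 1. The averaged map.} Let $Q(v)=\int_0^vq$ and
\[
G(z)=\frac1{2\pi}\int_0^{2\pi}Q(\Re(e^{\mi\phi}z))\,d\phi .
\]
This function is convex. For each $z$, the number $\Re(e^{\mi\phi}z)$ is a threshold for only finitely many $\phi$, so we may differentiate under the integral. The gradient, which is the classical describing function of $q$ up to normalization, is
\[
\Phi(z)=\frac1{2\pi}\int_0^{2\pi}e^{-\mi\phi}q(\Re(e^{\mi\phi}z))\,d\phi=F(|z|)\frac z{|z|},
\]
where $\Phi(0)=0$ and
\[
F(x)=\frac1\pi\sum_{l:\,|b_l|<x}h_l\sqrt{1-b_l^2/x^2}.
\]
The function $F$ is continuous, vanishes on $[0,\bmin]$ and has a finite limit at infinity. So $\Phi$ is bounded and uniformly continuous. Since $\rho$ is regular, $G$ is smooth near $\ws$, and its Hessian at $\ws$ has the eigenvalues $F'(\rho)>0$ and $F(\rho)/\rho>0$. Thus $\Phi$ is admissible.

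\textit{Step 2. Good blocks.} Let $\Omega(z,\eta)$ be the mean over $\phi$ of
\[
q(\Re(e^{\mi\phi}z)+\eta)-q(\Re(e^{\mi\phi}z)-\eta).
\]
This difference is bounded, and it vanishes unless $\Re(e^{\mi\phi}z)$ is within $\eta$ of a threshold. For $\eta\le\bmin/2$, that event requires $|z|\ge\bmin/2$ and confines $\cos(\phi+\arg z)$ to $m$ intervals of length at most $4\eta/\bmin$. The corresponding set of $\phi$ has measure $O(\sqrt\eta)$, uniformly in $z$. If $z$ is near $\ws$ and $\eta$ is small, regularity keeps these intervals away from $\pm1$, and the measure is $O(\eta)$. Larger values of $\eta$ are covered by the boundedness of $\Omega$. So there are $K$ and $\delta_0$ such that $\Omega(z,\eta)\le K\sqrt\eta$ for all $z$, and $\Omega(z,\eta)\le K\eta$ for $|z-\ws|\le\delta_0$.

The functions of $\phi$ averaged in $\Phi$ and $\Omega$ have total variation bounded independently of $z$ and $\eta$. If the length $N$ of $J$ is a denominator of $\theta/2\pi$, Lemma~\ref{lem:dk} therefore gives
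\[
H_J(z,\eta)\le\Omega(z,\eta)+C_1/N,\qquad|R_J(z)|\le C_1/N,
\]
where $C_1$ depends only on $q$. Such a block is $(\varepsilon,\lambda)$-good whenever $\lambda\ge C_1/N$.

\textit{Step 3. Choice of the lengths.} Take $\varepsilon$, $\Gamma_0$ and $C_0$ from Lemma~\ref{lem:block}. For (i), fix a denominator $N\ge C_1/\varepsilon$ and apply the lemma with $d=0$ and $\lambda_k=C_1/N$. It gives $\limsup\delta(t)\le C_0C_1/N$, and $N$ can be arbitrarily large.

For (ii), let $N$ be the largest denominator not exceeding $\varepsilon/\kappa_k$. The next one exceeds $\varepsilon/\kappa_k$, so $N\ge c(\varepsilon/\kappa_k)^d$. Thus $C_1/N\le\lambda_k:=C_2\kappa_k^d$ for some $C_2\ge1$. Choose $\kappa_\star\le\varepsilon$ with $C_2\kappa_\star^d\le\varepsilon$, and apply Lemma~\ref{lem:block}. All bounds in Steps 1 and 2 are uniform for $\rho$ in a compact set of regular amplitudes, and hence so are the resulting constants.
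\end{IEEEproof}

Constant gains give the direct counterpart of \cite[Theorem~1]{wang}.

\begin{cor}\label{cor:const}
Use design (A) with a fixed zooming parameter and $\kappa_k\equiv\kappa$. Let $\omega\tau/2\pi$ be badly approximable, and let $\rho$ range over a compact set of regular amplitudes. For all sufficiently small $\kappa$,
\[
c\kappa\le\limsup_{t\to\infty}\delta(t)\le C\kappa .
\]
The upper bound holds for all these initial states, and the lower bound for almost all of them.
\end{cor}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm1}(ii). Here $y(k)=w(t_k)$, and each nonzero increment in \eqref{eq:y} has norm at least $c\kappa$. So the lower bound holds if there are infinitely many nonzero increments. Otherwise $y(k)$ is eventually a constant $y$, and averaging \eqref{eq:y} by Lemma~\ref{lem:dk} gives $L\Phi(y)=0$. Then $y=\ws\mOne$ by \eqref{eq:diss}. Hence $\ws\mOne-w(0)$ is a finite sum of possible increments. There are countably many such sums, so these initial states form a null set.
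\end{IEEEproof}

\begin{rem}
In \cite{wang} the quantization error is treated as an arbitrary bounded disturbance. Reducing the gain then weakens the disturbance and the contraction in the same proportion, and the radius does not tend to zero. The improvement comes from \eqref{eq:S2}: nearly synchronized oscillators rarely report different values. On the other hand, the estimate in \cite{wang} has explicit constants and needs no condition of irrationality or of minimal amplitude.
\end{rem}

\subsection{Coupling with an adjustable zooming parameter}

A varying zooming parameter removes the conditions on the amplitude and on the arithmetic of $\omega\tau/2\pi$. The sequence below keeps visiting all scales. It is drawn once, before the system is run.

\begin{thm}\label{thm2}
Let $q$ be odd and $\sin\omega\tau\ne0$. Draw $\mu_0,\mu_1,\dots$ independently with $\Pr(\mu_k\le x)=x/(1+x)$, $x>0$. Almost every such sequence has the following property. For every digraph with a spanning tree and every initial state, design (B) with the gains \eqref{eq:univ} gives
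\[
\delta(t)=O(\ln^2t/t).
\]
With $\kappa_k=\Gamma/(k+1)$ it gives $\delta(t)=O(\ln t/t)$, provided that $\Gamma$ exceeds a constant determined by $L$, $\omega$, $\tau$, $q$ and an upper bound on $\rho$.
\end{thm}

\begin{IEEEproof}
\textit{Step 1. The averaged map.} Since $q$ is odd,
\[
\bar q(v):=\mathbb E\,q(v/\mu_k)=\sum_{l:\,b_l>0}\frac{h_lv}{|v|+b_l}.
\]
This function is bounded and continuously differentiable. Its derivative is positive, even, and decreasing in $|v|$.

Let $\mathcal M$ denote the uniform mean over $\phi$ in the closure of $\{j\theta\bmod2\pi\}$. This closure is the circle or a finite subgroup of it. Put
\[
\Phi(z)=\mathcal M\big(e^{-\mi\phi}\bar q(\Re(e^{\mi\phi}z))\big).
\]
The map $\Phi$ is bounded and Lipschitz. It is the gradient of $G(z)=\mathcal M(\bar Q(\Re(e^{\mi\phi}z)))$, where $\bar Q'=\bar q$. Since $\sin\theta\ne0$, we have $\mathcal M(e^{2\mi\phi})=0$. The Hessian of $G$ at $z$, in the direction $z'$, is therefore
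\[
\mathcal M\big(\bar q'(\Re(e^{\mi\phi}z))\,(\Re(e^{\mi\phi}z'))^2\big)\ge\tfrac12\bar q'(|z|)|z'|^2 .
\]
Thus $\Phi$ is admissible at every point, uniformly on bounded sets.

Let $\Phi_J(z)=N^{-1}\sum_{j\in J}e^{-\mi j\theta}\bar q([z]_j)$. The functions of $\phi$ averaged in $\Phi$ and in its Jacobian are bounded and of bounded variation, uniformly in $z$. If $\theta/2\pi$ is irrational, split $J$ into sub-blocks whose length is a large denominator, plus a shorter remainder, and use Lemma~\ref{lem:dk}. If it is rational, split $J$ into periods and a remainder. In both cases $\Phi_J-\Phi$ and its Jacobian tend to zero as $N\to\infty$, uniformly in $z$ and $k$. Hence
\begin{equation}\label{eq:bias}
|(\Phi_J-\Phi)(z)-(\Phi_J-\Phi)(z')|\le\epsilon_N\min\{|z-z'|,1\}
\end{equation}
with $\epsilon_N\to0$.

\textit{Step 2. Uniform fluctuation bounds.} For a block starting at $k$, write $\ell=(\ln k)/N$ and $x=\min\{|z-z'|,1\}$, and let
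\[
X_J(z)=\frac1N\sum_{j\in J}e^{-\mi j\theta}q_j([z]_j)-\Phi_J(z).
\]
We claim that, almost surely, the bounds
\begin{align}
H_J(z,\eta)&\le C(\eta+\ell),\label{eq:f1}\\
|X_J(z)-X_J(z')|&\le C(\sqrt{x\ell}+\ell)\label{eq:f2}
\end{align}
hold for all large $k$, all $N\le k$, all $|z|,|z'|\le k$ and all $\eta>0$. The constant depends only on $q$.

First take $z,z'$ in the grid $k^{-1}(\sZ+\mi\sZ)$ with modulus at most $2k$, and $\eta\in k^{-1}\sZ\cap(0,2]$. The terms of $NH_J(z,\eta)$ are independent, bounded and nonnegative. Their means, and hence their variances, are at most $C\eta$. By monotonicity of $q$,
\[
\mathbb E\big|q_j([z]_j)-q_j([z']_j)\big|=\big|\bar q([z]_j)-\bar q([z']_j)\big|\le Cx .
\]
So the terms of $N(X_J(z)-X_J(z'))$ are independent, bounded and centered, with variances at most $Cx$. By Lemma~\ref{lem:bern}, for a suitable $C$ each instance of \eqref{eq:f1} or \eqref{eq:f2} fails with probability at most $4k^{-11}$. There are $O(k^9)$ instances for each $k$. The Borel--Cantelli lemma proves the claim on the grid.

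For general $z$, choose a grid point $\hat z$ within $1/k$ of it, and note that $1/k\le\ell$. Then $H_J(z,\eta)\le H_J(\hat z,\eta+1/k)$. Rounding $\eta+1/k$ up to the grid proves \eqref{eq:f1} for $\eta\le1$, and for $\eta>1$ it is trivial. Also
\[
|X_J(z)-X_J(\hat z)|\le H_J(\hat z,1/k)+C/k\le C\ell .
\]
Passing to grid points changes $x$ by at most $2\ell$, so \eqref{eq:f2} follows. The event just constructed does not involve the graph, the gains or the initial state.

\textit{Step 3. Good blocks.} Fix a sequence in this event, a graph and an initial state. Let $K$ be the constant in \eqref{eq:f1}, let $\delta_0=1$, and take $\varepsilon$ and $\Gamma_0$ from Lemma~\ref{lem:block}. For either choice of gains, $N=\lfloor\varepsilon/\kappa_k\rfloor$ tends to infinity and is at most $k$ for large $k$. Use \eqref{eq:bias} and \eqref{eq:f2} with $z'=\ws$. By Young's inequality, for large $k$ and $|z|\le k$,
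\[
|R_J(z)|\le\varepsilon\min\{|z-\ws|,1\}+C\ell/\varepsilon .
\]
So the block is $(\varepsilon,\lambda_k)$-good with $\lambda_k=C\varepsilon^{-2}\kappa_k\ln k$, which tends to zero. Lemma~\ref{lem:block} with $d=1$ gives $\delta(t)=O(\kappa_{\lfloor t/\tau\rfloor}\ln t)$ whenever $\Gamma\ge\Gamma_0$. Both assertions follow, because \eqref{eq:univ} satisfies \eqref{eq:gain} for every $\Gamma$.
\end{IEEEproof}

\begin{rem}
Three levels suffice in Theorem~\ref{thm2}. With the gains \eqref{eq:univ}, the design uses no knowledge of $n$, of the spectrum of $L$ or of the initial state. The conditions on $\gG$ and $\tau$ are necessary for any protocol of the form \eqref{eq:prot} to synchronize all initial states. Without a spanning tree, two disjoint groups receive nothing from outside, and each can start synchronized on a different orbit. If $\sin\omega\tau=0$, $v(0)=0$ and the positions differ, then all velocity samples and all inputs vanish.
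\end{rem}

\subsection{Limitations of all coupling protocols}

We now allow a \emph{general protocol}. The zooming sequence is arbitrary but preassigned. The input $u$ on $[t_k,t_{k+1})$ is any integrable function determined by the record $(q_j(v(t_j)))_{j\le k}$ of the whole network. The error $\delta$ is still measured from the mean orbit.

\begin{thm}\label{thm3}
The following statements hold for every general protocol.
\begin{enumerate}[label=(\roman*)]
\item For almost every initial state, $\limsup_{t\to\infty}t\,\delta(t)>0$.
\item Let the zooming parameter be fixed. Then $\delta(t)\not\to0$ for almost every initial state with $\rho<\bmin$. If $\omega\tau/2\pi$ is rational, this holds for almost every initial state.
\item Let the zooming parameter be fixed, and let $\psi_k>0$ tend to zero. There is a dense $G_\delta$ set of sampling periods, independent of the protocol, for which $\delta(t_k)=O(\psi_k)$ holds only on a null set of initial states.
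\end{enumerate}
\end{thm}

\begin{IEEEproof}
The initial states with a given $\ws$ form an affine space of real dimension $2n-2$, which we call a fiber. There are finitely many records of each length, so all sets below are Borel and Fubini's theorem applies.

By \eqref{eq:w}, initial states with the same record before $t_k$ have the same displacement $w(t_k)-w(0)$. Let $A$ be a subset of a fiber on which $\delta(t_k)\le x$. Suppose that the records of its elements agree at all indices $j<k$ outside a set of $D$ indices. Then $A$ is covered by at most $P^{nD}$ sets of diameter at most $2x$. Its volume in the fiber therefore satisfies
\begin{equation}\label{eq:vol}
\operatorname{vol}A\le CP^{nD}x^{2n-2}.
\end{equation}
We combine this with one observation. If $\nu(t_j)$ is farther than $\delta(t_j)$ from every $\mu_jb_l$, then the $j$th entry of the record is $q_j(\nu(t_j))\mOne$, which depends only on $\ws$.

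(i) Fix $R>0$ and $\epsilon\in(0,1)$. Let $D_k(\ws)$ be the number of $j\in\{1,\dots,k\}$ for which $|[\ws]_j-\mu_jb_l|\le\epsilon/j$ for some $l$. Each such inequality defines a strip of width $2\epsilon/j$. Hence
\[
\int_{|\ws|\le R}D_k\le4Rm\epsilon(1+\ln k).
\]
By Fatou's lemma and Markov's inequality,
\begin{equation}\label{eq:few}
\liminf_{k\to\infty}\frac{D_k(\ws)}{\ln k}<\frac1{\ln P}
\end{equation}
for all $\ws$ in the disc outside a set of area at most $4Rm\epsilon\ln P$.

Take $\ws$ satisfying \eqref{eq:few}. For $k_0\ge1$, let $A$ be the part of its fiber on which $\delta(t_j)\le\epsilon/j$ for all $j\ge k_0$. Since $2n-2\ge n$, inequality \eqref{eq:vol} gives
\[
\operatorname{vol}A\le C\big(P^{k_0+D_k(\ws)}/k\big)^n,\qquad k\ge k_0 .
\]
By \eqref{eq:few}, the right side tends to zero along a subsequence, so $A$ is null. Every initial state in the fiber with $\delta(t)=o(1/t)$ belongs to such a set for some $k_0$. Thus the points $\ws$ of the disc whose fiber contains a non-null set of these states have area at most $4Rm\epsilon\ln P$. Let $\epsilon\to0$ and then $R\to\infty$.

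(ii) The numbers $\nu(t_j)$ stay a positive distance from the thresholds if $\rho<\bmin$. If $\theta/2\pi$ is rational, they take finitely many values, and the same is true for almost every $\ws$. In such a fiber, $\delta(t)\to0$ forces the record to coincide eventually with $q(\nu(t_j))\mOne$. This leaves countably many infinite records. Each determines the input, so by \eqref{eq:w} it is compatible with $\delta(t)\to0$ for at most one initial state in the fiber.

(iii) For each integer $N\ge1$, choose $k_N$ so that $N\psi_j<N^{-2}$ for $j\ge k_N$. Then choose $K_N>k_N$ with
\[
P^{nk_N}(N\psi_{K_N})^{2n-2}\le1/N .
\]
Let $U_N$ be the open set of $\theta>0$ at distance less than $K_N^{-1}N^{-3}$ from $(2\pi/N)\sZ$. The numbers that lie in infinitely many $U_N$ form a dense $G_\delta$ set.

Fix such a $\theta$ and $R>0$. Let $A_R$ be the bounded set of initial states with $\rho\le R$ and $\delta(t_j)\le R\psi_j$ for all $j$. Take $N\ge R$ with $\theta\in U_N$. For $j\le K_N$, the number $\nu(t_j)$ is within $N^{-2}$ of one of the $N$ numbers $\Re(e^{2\pi\mi p/N}\ws)$, $0\le p<N$. Outside a set of $\ws$ of area at most $8Rm/N$, these numbers are farther than $2N^{-2}$ from all thresholds. On each remaining fiber of $A_R$, the records agree for $k_N\le j\le K_N$, and \eqref{eq:vol} bounds the volume by $C/N$. So $A_R$ has measure $O(1/N)$ for infinitely many $N$, and is null. Every initial state with $\delta(t_k)=O(\psi_k)$ lies in $A_R$ for some integer $R$.
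\end{IEEEproof}

\begin{rem}
By (i), the order $1/t$ in Theorem~\ref{thm1} is optimal, and Theorem~\ref{thm2} is optimal up to logarithmic factors. By (ii), the conditions on $\omega\tau/2\pi$ and $\rho$ in Theorem~\ref{thm1}(i) are necessary up to a null set. By (iii), irrationality alone guarantees no rate for a fixed zooming parameter.
\end{rem}

\begin{rem}\label{rem:source}
The proof of (i) uses only that $q$ has finitely many values and finitely many discontinuities. The schedule in the proof of \cite[Theorem~2]{wang} depends on the initial state only through the integer at which zooming out ends. For each value of that integer it is a general protocol. Taking a countable union, we see that it converges exponentially to the mean orbit at most on a null set. The difficulty is that the range of the quantizer shrinks to zero while the velocities keep oscillating, so the quantizer saturates. Theorem~\ref{thm3} does not conflict with \cite{qiu}, where a prediction computed from past data is subtracted before quantization.
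\end{rem}

\section{Examples}

The two examples below apply the theorems directly and involve no simulation.

First take the parameters of the example in \cite{wang}: $n=10$, $\omega=\sqrt{\pi/2}$ and $\tau=0.1$. Let $q$ round to the nearest integer in $[-10,10]$, and let the graph be strongly connected. Then $\theta\approx0.125<2\pi/10$, and $\theta/2\pi=1/(20\sqrt{2\pi})$ is irrational. So design (A) applies. By Theorem~\ref{thm1}(i), multiplying the original coupling by $1/(k+1)$ gives complete synchronization without zooming, for every initial state with $\rho>0.5$ and $\rho\notin\{1.5,2.5,\dots,9.5\}$.

Next let $q(v)=1$ for $v>1$ and $q(v)=0$ otherwise, with $\omega=1$ and $\tau=\pi(\sqrt5-1)\approx3.883$. Here $\cot(\omega\tau/2)\approx-0.389$, so the sampling condition of \cite{wang} fails on every graph. Design (B) has $\alpha\approx0.351$ and $\beta\approx0.740$, and $\theta/2\pi=(\sqrt5-1)/2$ is badly approximable. Take any digraph with a spanning tree and any initial state with $\rho>1$. By Theorem~\ref{thm1}(ii), the gains \eqref{eq:univ} give $\delta(t)=O(\ln t/t)$, and the gains $\Gamma/(k+1)$ with $\Gamma$ large give $\delta(t)=O(1/t)$. Each oscillator senses and transmits one bit per sample.

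\section{Conclusion}

A fixed finite-level quantizer of sampled velocities permits complete synchronization when the sampling is incommensurate with the oscillation and the mean orbit has a regular amplitude. For badly approximable ratios the error can be made $O(1/t)$, and no protocol with a preassigned zooming sequence improves this order on a set of positive measure. For odd quantizers and $\sin\omega\tau\ne0$, a suitable zooming sequence comes within logarithmic factors of this limit for all initial states and all digraphs with a spanning tree.

We have not determined whether these logarithmic factors can be removed. Zooming rules that keep adapting to the data, and switching graphs, are also outside the present results.

\end{document}
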